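# How Do Deep Bias-Free ReLU Networks Become Linear Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Saxe and Latham (2025) conjectured that a deep bias-free ReLU network, trained from small weights on an even input distribution with a linear target, develops rank-one outer layers and block-diagonal rank-two hidden layers. We prove at every depth that this structure forms when the inputs are symmetric under reflection of the target direction and no direction has larger variance than the target. The network then follows the learning curve of a deep linear network at half speed, uniformly in time. The errors are polynomially small in the initialization scale, and polynomial width suffices. The initialization is Gaussian, plus a data-independent offset of arbitrarily small relative operator norm. We also show that evenness alone does not produce the conjectured structure. On an explicit even distribution, the same initialization fits the same target to any prescribed accuracy with approximately rank-one weights in every layer. The proofs combine an invariant cone with a stability estimate for the non-smooth gradient flow, and do not assume that activation patterns stop changing.

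## 1 Introduction

Deep linear networks are a standard model of learning from small initialization. Their loss plateaus and then drops, and their layers align and become low-rank (Saxe et al., 2014; Ji & Telgarsky, 2019). For smooth activations, a Taylor expansion connects this model to nonlinear networks with small weights. ReLU networks admit no such expansion, because shrinking the weights leaves every activation pattern unchanged. If a deep ReLU network behaves linearly, training must have made it so.

Zhang et al. (2025) proposed how this happens. In their simulations, the network splits into two branches, one for each sign of a linear target. They proved that the split persists once formed and gives linear dynamics. They left its formation as a conjecture. The difficulty is that a deep network, unlike a two-layer one, can express nonlinear odd functions, so symmetry of the data does not force linearity.

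We follow the trajectory from random initialization until the target is fitted. Our contributions are as follows.

- Section 3 proves that the conjectured structure forms at every depth for a class of distributions that includes all spherically symmetric ones. It also gives the plateau length and the whole learning curve.
- Section 4 gives an even distribution with a linear target on which learning takes place without the conjectured structure.
- Appendices B and C develop the two tools behind these results: an invariant cone of deep ReLU networks, and a width-independent stability estimate around that cone.

### 1.1 Related Work

Zhang et al. (2025, Section 5) state the conjecture and derive the dynamics on the conjectured set of weights. We use that solution in the last phase of training. Our task is to show that training reaches this set and then stays near it.

Earlier trajectory analyses for linear or odd targets concern two layers. Lyu et al. (2021) treat symmetric separable data. Hajjar & Chizat (2023) show that infinitely wide networks inherit the symmetries of the data and become linear for odd targets. We also use inherited symmetry, but at greater depth the reduced system remains nonlinear. Boursier & Flammarion (2025) treat linear regression under a margin condition. For Gaussian inputs, Tinaz et al. (2026) treat two hidden units and Tsikouras et al. (2026) treat arbitrary width.

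For deep networks, Kumar & Haupt (2025) describe the escape from the origin when gradients are locally Lipschitz, and Rawal & DeWeese (2026) obtain escape times for smooth activations. Both exclude ReLU. Bantzis et al. (2026) prove a low-rank bias for the fastest escape direction of a deep ReLU network, and leave open whether training finds it. Le & Jegelka (2022) obtain low-rank weights assuming that signs stabilize. Mean-field limits for deep networks (Nguyen & Pham, 2023) assume smooth activations. To our knowledge, Theorem 4 is the first proof that a randomly initialized ReLU network with three or more layers enters and follows deep linear dynamics.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\langle\cdot\rangle$ for the average over inputs $x\in\mathbb R^D\setminus\{0\}$, with $D\ge2$. The target is linear. After rescaling inputs, weights and time, it is $y=e\cdot x$ with $\|e\|=1$ and $\langle y^2\rangle=1$. Put $x_\perp=x-ye$ and $\sigma(t)=\max(t,0)$.

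### 2.1 Deep Bias-Free ReLU Networks

The network has depth $L\ge3$ and hidden width $H$. Its forward and backward passes are
$$z_0=x,\quad h_l=W_lz_{l-1},\quad z_l=\sigma(h_l),\quad f=h_L,$$
$$\delta_L=1,\quad g_l=W_{l+1}^\top\delta_{l+1},\quad \delta_l=\sigma'(h_l)\odot g_l .$$
A *gradient flow* for the square loss is an absolutely continuous curve satisfying, for almost every $t$,
$$\dot W_l=\langle (y-f)\,\delta_l z_{l-1}^\top\rangle . \tag{1}$$
We call the entries of $\sigma'(h_l)$ *gates*. At a zero preactivation, a gate may take any value in $[0,1]$. The value may depend measurably on the unit, the time, the input, and an auxiliary random variable included in the average. This definition contains every Clarke subgradient flow. Our theorems hold for all solutions.

Let $G_l$ have $N_l$ independent standard Gaussian entries, one for each weight of layer $l$. Fix any $m\in(0,1]$ and initialize
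$$W_l(0)=\varepsilon\Big(\frac{G_l}{\sqrt{N_l}}+M_l\Big),\qquad M_1=0,\quad M_2=H^{-5/4}\mathbf 1\mathbf 1^\top,\quad M_3=\dots=M_{L-1}=mI,\quad M_L=0. \tag{2}$$
Without the offsets $M_l$, this is the initialization of Zhang et al. (2025). The offset $M_2$ moves each entry by $H^{-1/4}$ standard deviations and prevents a positive fraction of units from starting dead. For $L=3$ it is the only change. Further hidden layers receive a small multiple of the identity, as in residual parameterizations (Hardt & Ma, 2017).

### 2.2 Two Weight Structures

Let $\mathbf r_1,\dots,\mathbf r_{L-1}$ be unit vectors, $\mathbf r_0=e$ and $\mathbf r_L=1$. The *rank-one form* is
$$W_l=u\,\mathbf r_l\mathbf r_{l-1}^\top,\qquad 1\le l\le L. \tag{3}$$
If $\langle yx\rangle=e$, a linear network of this form keeps it and computes $\lambda_{\rm lin}y$, where (Saxe et al., 2014)
$$\dot\lambda_{\rm lin}=L\,\lambda_{\rm lin}^{2-2/L}(1-\lambda_{\rm lin}). \tag{4}$$

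Put $\mathbf r_l^\pm=\sigma(\pm\mathbf r_l)$ and suppose $\|\mathbf r_l^+\|=\|\mathbf r_l^-\|$ for $1\le l<L$. The conjectured *two-branch form* $W^\star(u)$ has the same first and last layers as (3), and
$$W_l^\star(u)=\sqrt2\,u\big(\mathbf r_l^+\mathbf r_{l-1}^{+\top}+\mathbf r_l^-\mathbf r_{l-1}^{-\top}\big),\qquad 2\le l\le L-1. \tag{5}$$
A ReLU network with these weights computes $(u/\sqrt2)^Ly$.

## 3 Learning Dynamics When the Target Has Maximal Variance

**Condition 1.** The input distribution has the following properties.

1. It is invariant under $x\mapsto-x$ and under the reflection $x\mapsto x-2ye$.
2. For some $C_0$, all unit vectors $v$ and all $s>0$, we have $\langle\|x\|^2\,1\{|v\cdot x|\le s\|x\|\}\rangle\le C_0s$.

**Condition 2.** For every unit vector $v$, $\langle(v\cdot x)^2\rangle\le\langle y^2\rangle$.

**Remark 3.** Both conditions hold for every spherically symmetric distribution with finite variance and every linear target. They also hold for a nondegenerate centered Gaussian whose leading eigenspace contains $e$, and for the uniform distribution on a centered cube with a coordinate as target.

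**Theorem 4.** *Assume Conditions 1 and 2. There are $\kappa,c,C>0$, depending only on $L$, $m$ and the data distribution, such that the following holds for $\varepsilon\le c$ and $H\ge\varepsilon^{-C}$, with probability at least $1-H^{-c}$ over (2).*

*There are a two-branch form $W^\star$ and a time $t_0\in[c\varepsilon^{2-L},C\varepsilon^{2-L}]$ with the properties below. Define $\lambda$, $u$ and $T$ by*
$$\dot\lambda=\frac L2\,\lambda^{2-2/L}(1-\lambda),\qquad u=\sqrt2\,\lambda^{1/L},\qquad u(t_0)=\varepsilon^\kappa,\qquad\lambda(T)=1-\varepsilon^\kappa. \tag{6}$$

1. *Every gradient flow has the conjectured form throughout the drop in the loss:*
$$\|W_l(t)-W_l^\star(u(t))\|_{\rm op}\le\varepsilon^\kappa u(t)\qquad\text{for all } l \text{ and } t\in[t_0,T].$$
2. *Every gradient flow follows the linear learning curve (4) at half speed, for all time:*
$$\sup_{t\ge0}\ \big\langle(f(x;W(t))-\lambda(t)y)^2\big\rangle^{1/2}\le C\varepsilon^\kappa .$$

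The proof is in Appendix D and has three steps.

First, we construct a symmetric reference trajectory in an invariant cone. Above the first layer, its units have two types. Positive units raise the output and negative units lower it. The reference computes a nonlinear function, and its gates change during training.

Second, we compare growth rates inside the cone. The components of the first layer orthogonal to $e$ may grow, but only as a strictly smaller power of the weight norm. This bounds the weights between the two types, which become the zero blocks of (5).

Third, we show that the random network tracks the reference. A gate can separate nearby trajectories only when activating its unit would reduce the loss. Above the first layer, such gates are open in the reference, with a margin proportional to $|y|$. The residual is also at most $|y|$, and the two factors cancel. This gives a one-sided Lipschitz estimate whose constant does not depend on the width.

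The argument extends to finite datasets, including symmetrized Gaussian samples of the kind used by Zhang et al. (2025).

**Corollary 5.** *Suppose also that $\langle\|x\|^4\rangle<\infty$. Theorem 4 holds when the network is trained on $P\ge H$ independent inputs, with or without their negatives. The probability then includes the sample, and the average in part 2 is over the training set.*

## 4 Learning Dynamics with High-Variance Irrelevant Inputs

Condition 2 cannot be dropped. Let $D\ge4$ and consider the cylinder distribution
$$x=ye+\nu\xi,\qquad y\text{ uniform on }\{\pm1\},\qquad \xi\text{ independent and uniform on the unit sphere of }e^\perp. \tag{7}$$
It is even, its target is linear, and it satisfies Condition 1.

**Theorem 6.** *Fix $L$, $D\ge4$, $m$ and $\eta\in(0,1/10)$. There are $\nu,c>0$ such that the following holds for (7), for every $\varepsilon\le c$ and $\ell_0\in(0,1/2)$. With probability tending to one as $H\to\infty$, there are times $t_0<T$ such that every gradient flow from (2) has these properties.*

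1. *At time $T$, $\langle(y-f)^2\rangle^{1/2}\le\ell_0$.*
2. *For each $t\in[t_0,T]$, there are unit vectors as in (3) with $\|W_l-u\,\mathbf r_l\mathbf r_{l-1}^\top\|_{\rm op}\le\eta u$ for all $l$, where $u=\|W_L(t)\|$.*
3. *For $t\le t_0$, the second singular value of $W_1$ is at least $c\|W_1\|_{\rm op}$.*

In the two-branch form, $W_1$ has rank one and $W_2$ has two equal nonzero singular values. Hence the weights stay a fixed relative distance from that form until the target is fitted. Neither this distance nor the distribution depends on $\varepsilon$ or $\ell_0$.

The proof is in Appendix E. The first layer extracts the large, nearly constant feature $\|x_\perp\|$, and later layers use it as a bias. This keeps their gates open at little cost in weight norm, so a single rank-one path can carry both signs of the target. That path has gain about $u^L/2$, compared with $u^L/2^{L/2}$ for two branches. A monotonicity argument shows that the advantage is not lost before time $T$.

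## 5 Discussion

### 5.1 Implications of Depth

The two-layer equivalence of Zhang et al. (2025) needs only even inputs and an odd target. With three or more layers, directions that carry no information about the target can determine the representation. Theorems 4 and 6 use the same architecture, initialization and target, and they give hidden layers of different approximate rank. Removing bias parameters also does not prevent a deep network from building a bias out of its inputs.

### 5.2 Remaining Questions

Our proofs use the offsets in (2). The exactly centered initialization remains open, as does a description for inputs without the reflection symmetry. We control the weights up to time $T$ and do not exclude a slow drift after the target has been fitted. Our constants, including the exponent in the width bound, depend on $D$.

We expect that the width must grow as $\varepsilon\to0$. Two decoupled branches with norms $u_\pm$ satisfy $\dot u_\pm=\frac12u_\pm^{L-1}(1-u_\pm^L)$. A fixed relative imbalance at scale $\varepsilon$ therefore separates their learning times by order $\varepsilon^{2-L}$. We have not proved a corresponding lower bound for random initialization.

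## A Setup for the Proofs

Constants $c,C>0$ depend only on $L$, $m$ and the distribution, and may change between occurrences. We take $\varepsilon$ small and $H$ large. The symbol $o(1)$ refers to $H\to\infty$.

**Rescaling.** Divide the weights by $\varepsilon$ and measure time in units of $\varepsilon^{2-L}$. Then (1) becomes
$$\dot W_l=\langle r\,\delta_lz_{l-1}^\top\rangle,\qquad r=y-\varepsilon^Lf .$$
An absolutely continuous preactivation has derivative zero almost everywhere on its zero set. The chain rule therefore holds for every choice of gates, and
$$\tfrac{d}{dt}\tfrac12\langle r^2\rangle=-\varepsilon^L\|\dot W\|^2,\qquad \tfrac{d}{dt}\|W_l\|^2=2\langle rf\rangle. \tag{8}$$
For each unit, the squared norms of its incoming and outgoing weights have constant difference (Du et al., 2018).

**The good event.** Let $\Xi_l=G_l/H$ for $2\le l<L$, let $\Xi_1=0$ and $\Xi_L=0$, and put $\alpha_i=|W_{L,i}(0)|$. With probability at least $1-H^{-c}$:

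- the empirical law of the rows of $\sqrt H\,W_1(0)$ is within $H^{-c}$ of $\mathcal N(0,I/D)$ in 2-Wasserstein distance;
- $\|\Xi_l\|_{\rm op}\le3H^{-1/2}$ for all $l$;
- $\|\sigma(\pm W_L(0))\|=2^{-1/2}+O(H^{-1/4})$ and $0<\alpha_i\le H^{-1/2}\log H$ for all $i$.

The first item follows from Markov's inequality, since the expected squared distance is $O(H^{-c})$ (Fournier & Guillin, 2015). The others are standard Gaussian bounds. We work on this event.

Let $v^\pm$ be the unit vectors proportional to $\sigma(\pm W_L(0))^\top$. Their supports partition the indices into a positive and a negative *type*. We use these types in all layers $2,\dots,L-1$.

**A symmetric first layer.** Fix a deterministic matrix $\bar W_1(0)$ whose rows come in quadruples $\pm p_k(0)e\pm q_k(0)$, with $p_k(0)>0$ and $q_k(0)\perp e$, and which also satisfies the first item. To obtain one, symmetrize a typical Gaussian sample of size $\lfloor H/4\rfloor$ and add at most three zero rows. These extra units will have zero outgoing weights and will not move.

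An optimal coupling of two uniform measures on $H$ points can be chosen to be a permutation. After relabeling the first-layer units, we thus have $\|W_1(0)-\bar W_1(0)\|\le2H^{-c}$.

## B The Reference Trajectory

### B.1 An Invariant Cone

Let $\mathcal K$ consist of the following networks. The rows of $W_1$ are $\pm p_ke\pm q_k$, with $q_k\perp e$. For each sign $s$, the column of $W_2$ attached to a row $sp_ke\pm q_k$ is $a_kv^s+b_kv^{-s}$. The other layers are
$$W_l=mI+(A_l-m)(v^+v^{+\top}+v^-v^{-\top})+B_l(v^+v^{-\top}+v^-v^{+\top})\qquad(3\le l<L),$$
and $W_L=A_L(v^+-v^-)^\top$. The constraints are
$$p_k\ge0,\qquad a_k\ge|b_k|,\qquad A_l+B_l\ge m,\qquad B_l\le0,\qquad A_L\ge2^{-1/2}. \tag{9}$$

Complete $\bar W(0)\in\mathcal K$ by taking $a_k=b_k=B_l=0$, $A_l=m$ and $A_L=2^{-1/2}$. Then
$$\|W(0)-\bar W(0)-\Xi\|\le CH^{-c}. \tag{10}$$
We omit bars in this appendix. Write
$$\rho=\sqrt2A_L,\qquad \Pi_l=A_{l+1}\cdots A_L,\qquad w_k=p_ke+q_k,\qquad\langle\,\cdot\,\rangle_+=\langle\,\cdot\;1\{y>0\}\rangle.$$

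For $2\le l<L$, we have $h_l=h_l^+v^++h_l^-v^-$ with scalars $h_l^\pm$. These scalars are unchanged by $x_\perp\mapsto-x_\perp$ and exchanged by the reflection. It suffices to consider $y>0$. For any such pair, put $h^{\rm ev}=h^++h^-$ and $h^{\rm od}=h^+-h^-$.

The summed activations of the two rows $sp_ke\pm q_k$, for $s=-$ and $s=+$, are
$$Z_k^-=\sigma(|q_k\cdot x|-p_ky),\qquad Z_k^+=2p_ky+Z_k^-.$$
Thus $h_2^\pm=\sum_k(a_kZ_k^\pm+b_kZ_k^\mp)$, and
$$\begin{aligned}
h_2^{\rm od}&=2y\sum_k(a_k-b_k)p_k,& h_2^{\rm ev}&=2\sum_k(a_k+b_k)\max(p_ky,|q_k\cdot x|),\\
h_l^{\rm od}&=(A_l-B_l)z_{l-1}^{\rm od},& h_l^{\rm ev}&=(A_l+B_l)z_{l-1}^{\rm ev}.
\end{aligned} \tag{11}$$
By induction, $h_l^+\ge|h_l^-|$. It follows that
$$\tfrac12h_l^{\rm od}\le z_l^{\rm od}\le h_l^{\rm od},\qquad z_l^{\rm ev}\ge h_l^{\rm ev}. \tag{12}$$

Call a choice of gates in layers $2,\dots,L-1$ *symmetric* if it is constant within each type, respects the two input symmetries, and gives the positive type gate $1$ when $y>0$. The last requirement is admissible because $h_l^+\ge0$. With symmetric gates, $g_l$ and $\delta_l$ also lie in the span of $v^\pm$.

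**Lemma 7.** *In $\mathcal K$, with symmetric gates, $y>0$ and $2\le l<L$:*

1. *$g_l^-\le0$, $\delta_l^+\ge\Pi_l$, and $\delta_l^{\rm od}\ge\delta_l^{\rm ev}\ge g_l^{\rm ev}\ge0$.*
2. *If $h_2^+>0$, then $\delta_l^{\rm ev}\le\Pi_l$.*
3. *$\delta_l^+h_l^-+\delta_l^-h_l^+\le0$.*

*Proof.* We use downward induction. We have $g_{L-1}^\pm=\pm A_L$ and, for $l<L-1$,
$$g_l^\pm=A_{l+1}\delta_{l+1}^\pm+B_{l+1}\delta_{l+1}^\mp,\qquad g_l^{\rm ev}=(A_{l+1}+B_{l+1})\delta_{l+1}^{\rm ev}.$$
Part 1 follows from (9), since $\delta_l^+=g_l^+$ and $\delta_l^-$ lies between $g_l^-$ and $0$.

For part 2, if $h_l^->0$ then $\delta_l^{\rm ev}=g_l^{\rm ev}\le\Pi_l$ by induction. If $h_l^-\le0$, then $z_j^-=0$ for all $j\ge l$, so $f=\Pi_lz_l^+$. Also $f=g_l\cdot z_l=g_l^+z_l^+$ and $z_l^+\ge m^{l-2}h_2^+>0$. Hence $\delta_l^{\rm ev}\le g_l^+=\Pi_l$.

For part 3, both terms are nonpositive if $h_l^-\le0$. Otherwise their sum is $g_l^+z_l^-+g_l^-z_l^+$. This equals $-A_Lz_l^{\rm od}$ when $l=L-1$, and equals $\delta_{l+1}^+h_{l+1}^-+\delta_{l+1}^-h_{l+1}^+$ when $l<L-1$. ∎

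When all $p_k>0$, ties in the first layer have probability zero by Condition 1. With symmetric gates, the velocity preserves the parameterization of $\mathcal K$. Averaging over the input symmetries gives
$$\begin{aligned}
\dot a_k&=\tfrac12\langle r(\delta_2^+Z_k^++\delta_2^-Z_k^-)\rangle_+,\qquad
\dot b_k=\tfrac12\langle r(\delta_2^+Z_k^-+\delta_2^-Z_k^+)\rangle_+,\\
\dot p_k&=\tfrac12\big\langle ry\big[(a_k-b_k)\delta_2^{\rm od}+(a_k+b_k)\delta_2^{\rm ev}1\{p_ky>|q_k\cdot x|\}\big]\big\rangle_+,\\
\dot q_k&=\tfrac12(a_k+b_k)\big\langle r\,\delta_2^{\rm ev}\,1\{|q_k\cdot x|>p_ky\}\,{\rm sign}(q_k\cdot x)\,x_\perp\big\rangle_+,\\
\dot A_l&=\langle r(\delta_l^+z_{l-1}^++\delta_l^-z_{l-1}^-)\rangle_+,\qquad
\dot B_l=\langle r(\delta_l^+z_{l-1}^-+\delta_l^-z_{l-1}^+)\rangle_+,
\end{aligned} \tag{13}$$
and $\dot A_L=\langle rz_{L-1}^{\rm od}\rangle_+$. In particular,
$$\dot a_k-\dot b_k=p_k\langle ry\delta_2^{\rm od}\rangle_+,\qquad \dot a_k+\dot b_k=\langle r\delta_2^{\rm ev}\max(p_ky,|q_k\cdot x|)\rangle_+,\qquad \dot A_l+\dot B_l=\langle r\delta_l^{\rm ev}z_{l-1}^{\rm ev}\rangle_+. \tag{14}$$

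**Lemma 8.** *Let $U\ni\bar W(0)$ be relatively open in $\mathcal K$. Suppose that throughout $U$, $r\ge0$ almost surely on $\{y>0\}$. Then there is a gradient flow in $\mathcal K$ from $\bar W(0)$, with symmetric gates, which can be continued as long as it stays in a compact subset of $U$. Along it, $\rho$, $p_k$, $\|q_k\|$ and $a_k\pm b_k$ are nondecreasing, and*
$$4\sum_k(a_k^2+b_k^2)=\rho^2-1,\qquad 2(A_l^2+B_l^2)=\rho^2-1+2m^2,\qquad\|w_k\|^2=a_k^2+b_k^2+\|w_k(0)\|^2, \tag{15}$$
$$p_k\ge(a_k-b_k)/\sqrt2,\qquad \dot a_k\ge\Pi_2\,p_k\langle ry\rangle_+. \tag{16}$$
*Moreover, for $y>0$,*
$$h_l^+\ge c(\rho^2-1)\rho^{l-2}y,\qquad c(\rho^2-1)\rho^{L-2}y\le f\le C\rho^Ly. \tag{17}$$

We call this flow the *reference*.

*Proof.* We use Haddad's viability theorem (Aubin & Cellina, 1984, Chapter 4). It applies to an upper semicontinuous map with nonempty compact convex values on a locally compact subset of Euclidean space. If the map meets the tangent cone at every point, then the associated differential inclusion has a local solution in the set from every starting point.

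Apply it on $U\cap\{p_k>0\text{ for all }k\}$ to the velocities given by symmetric gates. The auxiliary randomization makes these sets convex. They are compact and upper semicontinuous, being averages of such sets with the integrable local bound $C\|x\|^2$.

By Lemma 7 and (13)–(14), the quantities $p_k$, $\|q_k\|$, $a_k\pm b_k$, $A_l+B_l$ and $A_L$ have nonnegative derivatives. On the remaining face $B_l=0$, we have $h_l^\pm=A_lz_{l-1}^\pm$, so Lemma 7(3) gives $\dot B_l\le0$. This proves tangency, and hence existence.

Equation (15) consists of the conservation laws of Appendix A. Equations (13)–(14) give $\frac d{dt}p_k^2\ge\frac12\frac d{dt}(a_k-b_k)^2$ and $\dot a_k\ge p_k\langle ry\delta_2^+\rangle_+$, which prove (16).

Finally,
$$\tfrac d{dt}\sum_ka_kb_k=\tfrac12\langle r(\delta_2^+h_2^-+\delta_2^-h_2^+)\rangle_+\le0.$$
So $\sum_k(a_k-b_k)^2\ge(\rho^2-1)/4$. By (9) and (15), $c\rho\le A_l\le A_l-B_l\le C\rho$. Substituting these bounds and (16) in (11)–(12) proves (17). ∎

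### B.2 Formation of the Two Branches

**Lemma 9.** *Assume Conditions 1 and 2. The reference exists until $\rho=c/\varepsilon$, and reaches this value in time at most $C$. For some $\beta\in(0,1)$, it satisfies*
$$\Big(\sum_k\|q_k\|^2\Big)^{1/2}+\Big(\sum_kb_k^2\Big)^{1/2}+\sum_l|B_l|\le C\rho^{1-\beta},\qquad\int_0^t\rho^{L-2}\le C(1+\log\rho(t)).$$

*Proof.* **A moment inequality.** Let $\mu$ be the maximum of $\langle|y||v\cdot x|\rangle$ over unit vectors $v\perp e$. Condition 2 gives $\mu\le1$. Equality would force $|y|=|v\cdot x|$ almost surely, which Condition 1 excludes. So $\vartheta:=\sqrt{(1+\mu^2)/2}<1$. For $0\le\phi<\pi/2$,
$$\big\langle|y||v\cdot x|\,1\{|y|<|v\cdot x|\tan\phi\}\big\rangle\le\min(\tan\phi,\mu)\le\sqrt2\,\vartheta\sin\phi. \tag{18}$$

Fix $\vartheta'\in(\vartheta,1)$ and take $U=\{\rho<c/\varepsilon,\ \|W_1\|+\max_l\|W_l\|_{\rm op}<C\rho\}$. The second inequality is preserved by (15). For small $c$, equations (11)–(12) give $\vartheta'y\le r\le y$ on $\{y>0\}$. Change time by $d\tau=\frac12\Pi_2\,dt$, and note that $\Pi_2\asymp\rho^{L-2}$.

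**The orthogonal components.** By (16), $h_2^+>0$ when $t>0$ and $y>0$, so Lemma 7(2) applies. Use (18) in the equation for $q_k$, with $\sin\phi=\|q_k\|/\|w_k\|$. Since $a_k+b_k\le\sqrt2\|w_k\|$,
$$\tfrac d{dt}\|q_k\|\le\tfrac12\cdot\sqrt2\|w_k\|\cdot\Pi_2\cdot\tfrac12\sqrt2\,\vartheta\sin\phi=\tfrac12\vartheta\,\Pi_2\|q_k\|.$$
Thus $\|q_k\|\le\|q_k(0)\|e^{\vartheta\tau}$, and $Q:=(\sum_k\|q_k\|^2)^{1/2}\le Ce^{\vartheta\tau}$.

**The signal.** By (16), $da_k/d\tau\ge\vartheta'p_k$. Hence $a_k\ge\vartheta'p_k(0)$ at $\tau=1$. By (15), $p_k\ge a_k-\|q_k\|$. Integrating from $\tau=1$ gives
$$e^{-\vartheta'\tau}a_k\ge c\,p_k(0)-C\|q_k(0)\|.$$
The sum of the squared positive parts of the right-hand side converges to a positive Gaussian expectation, by the choice of $\bar W_1(0)$. Therefore
$$\rho\ge ce^{\vartheta'\tau}. \tag{19}$$
This proves the integral bound. It also bounds $t=\int2\,d\tau/\Pi_2$, because $L\ge3$.

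**The cross weights.** We have $\delta_l^-h_l^-=g_l^-z_l^-\le0$ and $Z_k^-\le\|q_k\|\|x\|$. So
$$\tfrac d{dt}\sum_kb_k^2=\Big\langle r\Big(\delta_2^+\sum_kb_kZ_k^-+\delta_2^-h_2^--\delta_2^-\sum_ka_kZ_k^-\Big)\Big\rangle_+\le C\rho^{L-1}Q.$$
As $\rho$ is nondecreasing, integration in $\tau$ gives $\|b\|^2\le C\rho e^{\vartheta\tau}$.

Next, $z_2^-\le C\rho(\|b\|+Q)\|x\|$ and $z_l^-\le A_lz_{l-1}^-$. Therefore
$$\tfrac12\tfrac d{dt}B_l^2=\big\langle r\big(B_l\delta_l^+z_{l-1}^-+\delta_l^-h_l^--A_l\delta_l^-z_{l-1}^-\big)\big\rangle_+\le C\rho^{L-1}(\|b\|+Q),$$
since the first two terms are nonpositive. Integration gives $B_l^2\le C\rho^{3/2}e^{\vartheta\tau/2}$. By (19), the lemma holds with $\beta=(1-\vartheta/\vartheta')/4$. ∎

## C Stability Around the Cone

This appendix uses Condition 1 only. From now on, $W$ is an arbitrary gradient flow from the random initialization, and bars denote a network in $\mathcal K$. A unit $i$ in layers $2,\dots,L-1$ is *favored* on $x$ if its type is the sign of $y$.

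### C.1 Early Phase

The margin in (17) vanishes at $t=0$. For a short initial period, we therefore show directly that the favored gates of $W$ are open.

**Lemma 10.** *There is a constant $t_1>0$ with the following property. Each gradient flow has a set of regular indices $i$, and exceptional sets $\mathcal N_i$ of times and inputs, such that*
$$\sum_{i\text{ not regular}}\alpha_i^2\le H^{-c},\qquad\int_0^{t_1}\langle\|x\|^21_{\mathcal N_i}\rangle\,dt\le H^{-c}\quad\text{for regular }i.$$
*If $i$ is regular and favored on $x$, $t\le t_1$ and $(t,x)\notin\mathcal N_i$, then $h_{l,i}>0$ for all $2\le l<L$.*

Here an input includes the auxiliary variable, if there is one.

*Proof.* For small $t_1$ and $t\le t_1$, all operator norms are bounded and $\|W(t)-W(0)\|\le Ct$. Hence $\|z_l\|\le C(t+o(1))\|x\|$ for $l\ge2$, and the same bound holds for $|r-y|$.

**Step 1: the Gaussian terms.** Define
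$$n_i=\sum_{l=2}^{L-1}|(\Xi_lz_{l-1})_i|+\|x\|\sum_{l=3}^{L-1}|(\Xi_l^\top\delta_l)_i|,\qquad \omega_i^2=\int_0^{t_1}\langle n_i^2\rangle\,dt .$$
Then $\sum_i\omega_i^2\le C/H$. Call $i$ regular if $\omega_i\le H^{-15/16}$ and $\alpha_i\ge H^{-9/16}$. At most $CH^{7/8}$ indices fail the first test. So the irregular indices have $\sum\alpha_i^2\le CH^{-1/8}\log^2H$.

Fix a regular $i$. Assume it has positive type; otherwise replace $y$ by $-y$. Put
$$\mu_i=H^{-3/4}/\alpha_i,\qquad\mathcal N_i=\{n_i>H^{-3/4}\|x\|/\log H\}.$$
Then $H^{-1/4}/\log H\le\mu_i\le H^{-3/16}$ and $\omega_i=o(\alpha_i\mu_i)$. Markov's inequality gives
$$\int_0^{t_1}\langle\|x\|^21_{\mathcal N_i}\rangle\,dt\le H^{-3/8}\log^2H=o(\mu_i). \tag{20}$$
The Wasserstein bound and $\|W_1(t)-W_1(0)\|\le Ct_1$ give $(M_2z_1)_i\asymp\alpha_i\mu_i\|x\|$.

**Step 2: the weights attached to index $i$.** Let $X$ be the largest norm of row $i$ of $W_l(t)-W_l(0)$ over $2\le l<L$. Let $Y$ be the largest norm of column $i$ over $3\le l\le L$. The forward and backward recursions give, for $2\le l<L$,
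$$|\delta_{l,i}|\le C(\alpha_i+Y+n_i/\|x\|),\qquad z_{l,i}\le C\big((\alpha_i\mu_i+X)\|x\|+n_i\big).$$
Inserting these in the flow and applying Grönwall's inequality gives $X+Y\le C\alpha_it+o(\alpha_i\mu_i)$.

Write $\mathcal E(t)=(\mu_i+t)(t+o(1))$. Let $\Gamma\in[0,1]$ be the product of the gates of index $i$ in layers $2,\dots,L-1$. We obtain
$$\delta_{2,i}=m^{L-3}\alpha_i\Gamma+O\big(\alpha_i(t+o(1))+n_i/\|x\|\big),$$
$$h_{l,i}=mz_{l-1,i}+O(\alpha_i\mathcal E(t)\|x\|)\qquad\text{off }\mathcal N_i,\ 3\le l<L. \tag{21}$$

Let $K(x,x')=\mathbb E[\sigma(g\cdot x)\sigma(g\cdot x')]$ for $g\sim\mathcal N(0,I/D)$. For $s\le t$,
$$z_1(t,x)\cdot z_1(s,x')=K(x,x')+O(t+o(1))\|x\|\|x'\|.$$
The continuous function $F=(h_{2,i}-(\Xi_2z_1)_i)/\alpha_i$ therefore satisfies, for unit $x$,
$$F(t,x)=\Theta(\mu_i)+m^{L-3}\int_0^t\langle y'\,\Gamma(s,x')K(x,x')\rangle\,ds+O(\mathcal E(t)). \tag{22}$$
The average is over $x'$, and the first term is positive.

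**Step 3: a continuity argument.** Let $c_*>0$ be a constant fixed below. Suppose that $F(s,x)\ge\frac12c_*(\mu_i+s)$ for all $s\le t$ and all unit $x$ with $y\ge0$. For small $t_1$ and large $H$, (21) then shows that all preactivations of index $i$ are positive on $\{y>0\}\setminus\mathcal N_i$. So $\Gamma=1$ there.

The input symmetries give $\langle y'\sigma(g\cdot x')\rangle=g\cdot e/2$, and hence $\langle y'K(x,x')\rangle=y/(4D)$. By (20) and (22),
$$F(t,x)=\Theta(\mu_i)+m^{L-3}\Big(\frac{ty}{4D}+J(t,x)\Big)+O(\mathcal E(t)), \tag{23}$$
where
$$0\le J(t,x)=\int_0^t\langle\sigma(-y')(1-\Gamma)K(x,x')\rangle\,ds\le S(t):=\int_0^t\langle\sigma(-y')(1-\Gamma)\|x'\|\rangle\,ds.$$
The same formula holds at earlier times.

Choose $s_0>0$ with $c_0:=\langle\sigma(-y)\|x\|\,1\{y\le-s_0\|x\|\}\rangle>0$. Set $c_1=\min(c_0/4,s_0/(16D))$. We claim that $S(t)\ge c_1t$ whenever $t\ge C_1\mu_i$, for a large constant $C_1$.

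If not, (23) gives $F(s,x)\le-ct$ for all $s\in[t/2,t]$ and all unit $x$ with $y\le-s_0$. Then $\Gamma=0$ in these directions off $\mathcal N_i$. This gives $S(t)\ge c_0t/2-o(\mu_i)>c_1t$, a contradiction.

For unit $x$, we have $K(x,x')\ge c(\theta)\|x'\|$ with $c(\theta)>0$, unless $x'$ is within angle $\theta$ of $-x$. These exceptional directions lie in a slab, so they contribute at most $C\theta t$ to $S(t)$ by Condition 1. A small fixed $\theta$ gives $J(t,x)\ge c_2t$ when $t\ge C_1\mu_i$.

When $t\le C_1\mu_i$, the first term of (23) is already at least $c(\mu_i+t)$. In both cases, $F(t,x)\ge c_*(\mu_i+t)$ on $\{y\ge0\}$ for a constant $c_*$ determined by $c_2$, $C_1$ and the first term of (23). Choose this $c_*$ first, and then $t_1$. The assumed inequality holds at $t=0$ and improves by a factor of two, so it holds on $[0,t_1]$. The positivity noted at the start of Step 3 completes the proof. ∎

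### C.2 A One-Sided Lipschitz Estimate

One-sided estimates are a classical way to compare discontinuous flows (Filippov, 1988). Ours requires only one of the two networks to lie in $\mathcal K$. Define
$$\|E\|_\diamond=\|E_1\|+\sum_{l\ge2}\|E_l\|_{\rm op},\qquad v=v^++v^-.$$
Call $\bar W\in\mathcal K$ *admissible* if $\|\bar W\|_\diamond\le C\rho$, $\varepsilon\rho\le C$, $a_k^2+b_k^2\le\|w_k\|^2$, and $0\le\bar r\le y$ almost surely on $\{y>0\}$. The reference is admissible by (15) and (17).

**Lemma 11.** *Let $\bar W$ be admissible, and let $E=W-\bar W$ satisfy $\|E\|_\diamond\le\rho$. Let $V$ and $\bar V$ be velocities at $W$ and $\bar W$, the latter with symmetric gates. Put $\psi_l=(\sigma'(h_l)-\sigma'(\bar h_l))\odot(h_l-\bar h_l)\ge0$. Then*
$$(V-\bar V)\cdot E\le C\rho^{L-2}\|E\|_\diamond^2+C\Phi,\qquad\Phi=\sum_{l=2}^{L-1}\rho^{L-l}\Big\langle|y|\sum_{i\text{ favored}}v_i\psi_{l,i}\Big\rangle.$$
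*If $\bar h_l^+\ge c\rho^ly$ on $\{y>0\}$ for $2\le l<L$, then $\Phi\le C\rho^{L-2}\|E\|_\diamond^2$.*

*Proof.* We have
$$\|h_l-\bar h_l\|\le C\rho^{l-1}\|E\|_\diamond\|x\|,\qquad \psi_{l,i}\le|h_{l,i}-\bar h_{l,i}|\;1\{|\bar h_{l,i}|\le|h_{l,i}-\bar h_{l,i}|\}. \tag{24}$$
Split $\psi_l$ into the nonnegative vectors $\psi_l'=z_l-\sigma'(\bar h_l)\odot h_l$ and $\psi_l''=\bar z_l-\sigma'(h_l)\odot\bar h_l$. Telescoping from the output gives the exact identities
$$f-\bar f=\sum_l\bar\delta_l^\top E_lz_{l-1}+\sum_{l<L}\bar g_l\cdot\psi_l',\qquad \bar f-f=-\sum_l\delta_l^\top E_l\bar z_{l-1}+\sum_{l<L}g_l\cdot\psi_l''.$$
Write $\nabla f=(\delta_lz_{l-1}^\top)_l$. Adding the identities yields
$$(\nabla f-\nabla\bar f)\cdot E=\sum_{l<L}(\bar g_l\cdot\psi_l'+g_l\cdot\psi_l'')+\sum_{l\ge2}(\delta_l+\bar\delta_l)^\top E_l(z_{l-1}-\bar z_{l-1}). \tag{25}$$
The last sum is $O(\rho^{L-2}\|E\|_\diamond^2\|x\|)$.

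Let $\tilde g_l$ be the backward pass with the weights of $\bar W$ and the gates of $W$. Then $\|g_l-\tilde g_l\|\le C\rho^{L-l-1}\|E\|_\diamond$. So replacing $g_l$ by $\tilde g_l$ in (25) causes an error of the same order.

Now
$$(V-\bar V)\cdot E=\langle\bar r\,(\nabla f-\nabla\bar f)\cdot E\rangle-\varepsilon^L\langle(f-\bar f)\,\nabla f\cdot E\rangle .$$
The last term is $O(\varepsilon^L\rho^{2L-2}\|E\|_\diamond^2)=O(\rho^{L-2}\|E\|_\diamond^2)$. It remains to bound $\langle\bar r(\bar g_l\cdot\psi'_l+\tilde g_l\cdot\psi_l'')\rangle$.

*First layer.* Let $\bar w_j$ and $E_{1,j}$ denote row $j$ of $\bar W_1$ and $E_1$. Admissibility gives $|\bar g_{1,j}|,|\tilde g_{1,j}|\le C\rho^{L-2}\|\bar w_j\|$. For $\bar w_j\neq0$, Condition 1 and (24) give $\langle|y|\psi_{1,j}\rangle\le C_0\|E_{1,j}\|^2/\|\bar w_j\|$. The total is at most $C\rho^{L-2}\|E_1\|^2$.

*Higher layers.* For $3\le l<L$, entries of $\bar W_l$ are nonnegative within a type and nonpositive between types. Hence, for any gates and $l\ge2$, both $\bar g_{l,i}$ and $\tilde g_{l,i}$ have the sign of the type of $i$ or vanish. Their absolute values are at most $C\rho^{L-l}v_i$, because the entrywise absolute value of $\bar W_l$ maps $v$ to $(A_l-B_l)v$. Since $\bar r$ has the sign of $y$, units that are not favored contribute nonpositively. Favored units contribute at most $C\Phi$.

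Under the margin assumption, a favored unit has $\bar h_{l,i}\ge c\rho^l|y|v_i$. Then (24) gives $|y|v_i\psi_{l,i}\le C\rho^{-l}(h_{l,i}-\bar h_{l,i})^2$. Summing over $i$ and $l$ proves the last claim. ∎

**Lemma 12.** *Let $\bar W$ be either the reference, with $s=0$, or an admissible gradient flow with symmetric gates, started at time $s$, that satisfies the margin assumption of Lemma 11. Put $\Delta=W-\bar W-\Xi$. Then*
$$\|\Delta(t)\|\le C\big(\|\Delta(s)\|+\varepsilon^{-1}H^{-c}\big)\exp\Big(C\int_s^t\rho^{L-2}\Big),$$
*as long as the right-hand side has remained below $c\rho$.*

*Proof.* Work up to the first time that $\|E\|_\diamond=\rho$. We have $\|E\|_\diamond\le C(\|\Delta\|+H^{-1/2})$. Each velocity is an average of rank-one matrices, so $|(V-\bar V)\cdot\Xi|\le C\rho^{L-1}H^{-1/2}$. Lemma 11 gives
$$\tfrac d{dt}\|\Delta\|^2\le C\rho^{L-2}\big(\|\Delta\|^2+\rho H^{-1/2}\big)+C\Phi. \tag{26}$$
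The term $\Phi$ is absorbed whenever the margin assumption holds.

For the reference, $\bar r\ge y/2$ on $\{y>0\}$ during $[0,t_1]$, so (15) and (16) give $\rho(t_1)^2-1\ge c$. By (17), the margin assumption holds for $t\ge t_1$.

For $t\le t_1$, Lemma 10 shows that a regular favored unit has gate $1$ in both networks off $\mathcal N_i$, so $\psi_{l,i}=0$. Since $v_i\le C\alpha_i$, Cauchy–Schwarz and (24) give $\int_0^{t_1}\Phi\le CH^{-c}$. Grönwall's inequality proves the bound, which in turn prevents $\|E\|_\diamond$ from reaching $\rho$. ∎

## D Proofs for Section 3

**Proof of Theorem 4.** Fix a small $\kappa>0$. Let $t_0$ be the rescaled time at which the reference has $\rho=\rho_0:=\varepsilon^{\kappa-1}$. Lemma 9 gives $t_0\le C$, and $\dot\rho\le C\rho^{L-1}$ gives $t_0\ge c$. By (10) and Lemmas 9 and 12,
$$\|W-\bar W-\Xi\|\le\varepsilon^{-C}H^{-c}\le1\qquad\text{on }[0,t_0], \tag{27}$$
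once $H$ exceeds a sufficiently large power of $1/\varepsilon$.

At time $t_0$, set $\mathbf r_1=\bar W_1e/\|\bar W_1e\|$ and $\mathbf r_l=(v^+-v^-)/\sqrt2$ for $2\le l<L$. Each has positive and negative parts of equal norm. Let $W^\dagger(\rho)\in\mathcal K$ be given by
$$W_1^\dagger=\rho\,\mathbf r_1e^\top,\qquad a_k=p_k,\qquad b_k=B_l=0,\qquad A_l=A_L=\rho/\sqrt2.$$
Each of its layers differs from that of $W^\star(\rho)$ by at most $m$ in operator norm.

For the reference, (15) gives
$$|p_k-a_k|\le\|q_k\|+|b_k|+\|w_k(0)\|,\qquad|A_l-\rho/\sqrt2|\le|B_l|+1,\qquad\big|\|\bar W_1e\|-\rho\big|\le2Q+1.$$
Lemma 9 and (27) therefore imply
$$\|W(t_0)-W^\dagger(\rho_0)-\Xi\|\le C\rho_0^{1-\beta}\le C\varepsilon^{\beta-1}. \tag{28}$$

On $W^\dagger$, give the negative type gate $0$ when $y>0$. By (13), $W^\dagger(\rho(t))$ is a gradient flow when
$$\dot\rho=2^{-L/2}\rho^{L-1}(1-\lambda),\qquad\lambda=(\varepsilon\rho/\sqrt2)^L.$$
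This is the solution of Zhang et al. (2025). In the original units it is (6), with $u=\varepsilon\rho$.

This flow is admissible and has $h_l^+=(\rho/\sqrt2)^ly$, so Lemma 12 applies to it from time $t_0$. Moreover,
$$\int_{t_0}^T\rho^{L-2}\,dt=2^{L/2}\int\frac{d\rho}{\rho(1-\lambda)}\le C+C\kappa\log(1/\varepsilon),$$
with $C$ independent of $\kappa$. By (28), in the original units,
$$\|W_l(t)-W_l^\star(u(t))\|_{\rm op}\le C\varepsilon^{\beta-C\kappa}\qquad\text{on }[t_0,T].$$
Choose $\kappa$ so that $\beta-C\kappa\ge3\kappa$. Since $u\ge\varepsilon^\kappa$, the smallness requirement of Lemma 12 holds, and part 1 follows.

Part 1 implies part 2 on $[t_0,T]$. Before $t_0$, (27) shows that all operator norms are $O(\varepsilon^\kappa)$ in the original units, so both $f/\|x\|$ and $\lambda$ are $O(\varepsilon^{\kappa L})$. After $T$, the loss is nonincreasing and $1-\varepsilon^\kappa\le\lambda\le1$. This proves part 2 at all times. ∎

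**Proof of Corollary 5.** Keep the two population trajectories $\bar W$ and $W^\dagger$. They are independent of the sample. With probability at least $1-CP^{-1/4}$, the following sample averages are within $P^{-1/4}$ of their population values:

- the slab averages in Condition 1, uniformly in $v$ and $s$;
- $\langle y'K(x,x')\rangle$, uniformly over unit $x$;
- $\langle\|x\|^2\rangle$, and the constant $c_0$ of Lemma 10 for either sign of $y$.

For the first item, a VC class with a square-integrable envelope has expected uniform error $O(P^{-1/2})$ (van der Vaart & Wellner, 1996, Section 2.14). For the second, apply Chebyshev's inequality to $g\mapsto\langle y'\sigma(g\cdot x')\rangle$ in $L^2(\mathcal N(0,I/D))$. The third is Chebyshev's inequality. Adding negatives to the sample preserves these bounds.

Lemma 10 uses only these averages, with a fixed slab width, so it holds for the sample. Apply Lemma 11 with both velocities averaged over the sample. Its first-layer bound acquires the extra term
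$$C\rho^{L-2}P^{-1/4}\sum_j\|\bar w_j\|\|E_{1,j}\|\le C\rho^LP^{-1/4}.$$

At each time, the velocity of the comparison trajectory differs from its sample version by a vector of mean square norm at most $C\rho^{2L-2}/P$. By Markov's inequality, its integrated contribution to (26) is at most $\varepsilon^{-C}P^{-1/4}$ with probability at least $1-P^{-1/4}$.

Since $P\ge H$, Lemma 12 holds with $\varepsilon^{-C}H^{-c}$ in place of $\varepsilon^{-1}H^{-c}$. The proof of Theorem 4 then applies after increasing the exponent in the width bound. ∎

## E Proof of Theorem 6

We first check Condition 1 for (7). The symmetries are clear. Let $pe+q$ be a unit vector with $q\perp e$. If $\nu\|q\|\le|p|/2$, then $|py+\nu q\cdot\xi|$ is bounded below. Otherwise $\|q\|$ is bounded below, and $py+\nu q\cdot\xi$ has bounded density because $D\ge4$.

Take the reference of Lemma 8, with $U$ the set on which $r>0$ at every support point with $y=1$. We omit bars on the reference. Choose a small $\eta'>0$, then a large $M$, then $\nu$, then $\varepsilon$, and finally $H$.

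**Step 1: the residual is almost proportional to the target.** Put $\ell=\langle r^2\rangle^{1/2}$. Let $[0,T]$ be the maximal interval on which $\ell\ge\ell_0/2$ and $r\ge\ell_0/4$ at all support points with $y=1$. By (8) and (15)–(17), on this interval
$$\rho\le C/\varepsilon,\qquad\rho(t_1)^2-1\ge c,\qquad\tfrac d{dt}\rho^2\ge c\ell_0(\rho^2-1).$$
So $T$ is bounded independently of $H$. By Lemma 12, every gradient flow from (2) stays within $o(1)$ of the reference in $\|\cdot\|_\diamond$ on $[0,T]$.

Let $O$ be an orthogonal map fixing $e$. Replacing the first layer $W_1$ of such a flow by $W_1O$ gives another gradient flow. Its initialization also lies in the good event. After relabeling, it tracks the same reference, with a bound independent of $O$. These maps act transitively on the support points with $y=1$. Hence the reference satisfies, uniformly on the support,
$$r=\ell y+o(1),\qquad\varepsilon^Lf=(1-\ell)y+o(1). \tag{29}$$
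In particular, the interval ends with $\ell(T)=\ell_0/2$. This proves part 1.

**Step 2: the gates are almost always open while $\rho\le2M$.** In this step, constants do not depend on $\nu$, and $C_M,c_M$ may depend on $M$. For small $\varepsilon$, the reference reaches $\rho=2M$ before time $T$. Define
$$\chi=\langle r\delta_2^{\rm ev}\rangle_+,\qquad \mathcal I(t)=\nu\int_0^t\chi .$$

By (11), (12) and Lemma 7, for $y=1$,
$$h_l^{\rm od}\le C_M,\qquad h_{l+1}^{\rm ev}\ge mh_l^{\rm ev},\qquad\delta_l^{\rm ev}\ge m\delta_{l+1}^{\rm ev}.$$
If every $h_l^->0$, then every $\delta_l^{\rm ev}=0$. Otherwise some $h_j^-\le0$. The same then holds in all later layers, and $h_l^{\rm ev}\le h_l^{\rm od}$ for $l\ge j$. Therefore
$$\delta_2^{\rm ev}\ne0\quad\Longrightarrow\quad h_l^{\rm ev}\le C_M\text{ for all }l. \tag{30}$$

By (13), $(\sum_k\|q_k(t)-q_k(0)\|^2)^{1/2}\le C_M\mathcal I(t)$. While $\mathcal I\le c_M$, comparison with the Gaussian law gives
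$$\sum_k|q_k(t)\cdot\xi|\,|q_k(s)\cdot\xi'|\ge c$$
for all $s\le t$ and all unit $\xi,\xi'\perp e$. Integrating the equation for $a_k+b_k$ in (14) and using (11), we obtain $h_2^{\rm ev}\ge c\nu\mathcal I(t)$ at every support point with $y=1$.

By (30), $\chi$ vanishes once $c\nu\mathcal I>C_M$. For large $\nu$, this threshold is below $c_M$. Hence
$$\int\chi\le C_M/\nu^2. \tag{31}$$

Equations (14) and (30) give
$$\tfrac d{dt}\sum_k(a_k+b_k)^2=\langle r\delta_2^{\rm ev}h_2^{\rm ev}\rangle_+\le C_M\chi,\qquad\tfrac d{dt}(A_l+B_l)^2=2\langle r\delta_l^{\rm ev}h_l^{\rm ev}\rangle_+\le C_M\chi.$$
For large $\nu$, (15) and (31) thus imply
$$2\sum_k(a_k-b_k)^2\ge\rho^2-2,\qquad(A_l-B_l)^2\ge\rho^2-2.$$

Suppose $\rho\ge M$. On an input with $y=1$ and all $h_l^-\ge0$, we have $z_l^{\rm od}=h_l^{\rm od}$, so (11) and (16) give $f\ge\frac12(\rho^2-2)^{L/2}$. On every other input with $y=1$, we have $f\ge0$ and $\delta_2^{\rm ev}\ge c$. For small $\varepsilon$, $r\ge1/2$ on $\{y=1\}$ during this step, so these other inputs have probability at most $C\chi$.

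The passage from $\rho=M$ to $\rho=2M$ takes time at least $c_M$. By (31), it contains a time $t_0$ with $\chi\le C_M/\nu^2$. Put $R=(\rho^2+1)^{1/2}$. Choosing $M$ and then $\nu$ large, we get
$$\langle yf\rangle\ge\tfrac12(1-\eta')R^L\qquad\text{at time }t_0. \tag{32}$$

**Step 3: the gain persists.** We adapt the normalized-margin argument of Lyu & Li (2020). Remove from each layer $3\le l<L$ its constant part $m(I-v^+v^{+\top}-v^-v^{-\top})$. By (15), every resulting layer has Frobenius norm at most $R$. Its inner product with $\dot W_l$ is $\langle rf\rangle=R\dot R$. Thus $\|\dot W\|^2\ge L\langle rf\rangle^2/R^2$.

Put $\lambda=1-\ell$. By (8) and (29),
$$\dot\lambda=\frac{\varepsilon^L\|\dot W\|^2}{\ell}\ge L\,\frac{\dot R}{R}\,\frac{\langle r\,\varepsilon^Lf\rangle}{\ell}=L\,\frac{\dot R}{R}\,(\lambda+o(1)).$$
On $[t_0,T]$, both $R$ and $1/\lambda$ are bounded independently of $H$. Integrating and using (29) and (32), we obtain
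$$\langle yf\rangle\ge\tfrac12(1-2\eta')R^L\qquad\text{on }[t_0,T]. \tag{33}$$

**Step 4: this gain forces rank one.** Let $\mathbf r=(v^+-v^-)/\sqrt2$. Equations (11) and (12) give
$$\langle yf\rangle\le\tfrac12\,\rho\prod_{l=3}^{L-1}(A_l-B_l)\;\big(W_2^\top\mathbf r\big)\cdot\big(W_1e\big).$$
Each of $\rho$, $A_l-B_l=\mathbf r^\top W_l\mathbf r$, $\|W_2^\top\mathbf r\|$ and $\|W_1e\|$ is at most $R$. By (33), each is at least $(1-2\eta')R$, and the cosine between $W_2^\top\mathbf r$ and $W_1e$ is at least $1-2\eta'$.

Set $\mathbf r_1=W_1e/\|W_1e\|$ and $\mathbf r_l=\mathbf r$ for $2\le l<L$. The Frobenius bounds of Step 3 give
$$\|W_l-\rho\,\mathbf r_l\mathbf r_{l-1}^\top\|_{\rm op}\le C\sqrt{\eta'}\,\rho+C,$$
with $C$ independent of $\nu$ and $M$. Since $\rho\ge M$, this is at most $\eta\rho/2$ for small $\eta'$ and large $M$. The tracking bound of Step 1 transfers it to every gradient flow, proving part 2.

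Finally, the reference has $W_1^\top W_1=4\sum_k(p_k^2ee^\top+q_kq_k^\top)$, with $p_k$ and $\|q_k\|$ nondecreasing. The second singular value of $W_1$ is therefore bounded below. On $[0,t_0]$ its norm is at most $CM$. Step 1 transfers these bounds as well, proving part 3. ∎
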